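# EXACT WORST-CASE COST OF JOINT DAY-AHEAD POWER PROCUREMENT AND LOAD SCHEDULING USING LOAD-INDEPENDENT SCENARIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we determine how much can be lost when day-ahead bids and load schedules are computed from finitely many scenarios. The net generation in each random time slot is replaced by $k$ weighted values, chosen from its distribution before the load requests are known. We assume a nonnegative bidding cost, finite means, and positive surplus and shortage prices within a factor $r$ of each other. We show that the best cost ratio that can be guaranteed over all distributions and all horizons is exactly

$$\frac{1+\cosh\big(\ln r/(k+1)\big)}{1+\cos\big(\pi/(k+1)\big)}.$$

A greedy rule attains this ratio. An explicit distribution with $k+1$ atoms forces it in the limit of long horizons, and forces its square root at every horizon of two or more hours. In particular, the best point forecast has ratio $1+(\sqrt r+1/\sqrt r)/2$, whereas the mean forecast has ratio $2+r$.

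***Index Terms***— Day-ahead power procurement, deferrable loads, scenario reduction, certainty equivalent control, lower bounds

## 1. INTRODUCTION

A utility with renewable generation must buy power and schedule its deferrable loads before it knows the next day's net supply. Wang, Hong, Chang, Razaviyayn and Luo [1] cast this joint decision as a convex stochastic program. Their stochastic alternating direction method of multipliers (SADMM) has error $O(1/\sqrt n)$ after processing $n$ random scenarios. They compared it with certainty equivalent control (CEC), which uses a single scenario, the mean. In their experiments, CEC cost between 1.06 and 1.55 times as much as SADMM.

In this paper, we ask how large this advantage can be, and what accuracy is possible when the scenarios are designed instead of sampled. Several works address related questions. In [2], sharp limits on scenario reduction were obtained in Wasserstein distance. References [3, 4] approximated expected shortage costs by piecewise linear functions, and [4] showed that $k$ breakpoints give absolute error $O(1/k^2)$ on a bounded interval. When the surplus and shortage prices are equal, approximating the cost of one slot is the one-dimensional median coreset problem. There the optimal relative error is known to be $\tilde\Theta(1/k^2)$ [5, 6]; see also [7]. The exponent 2 is therefore not new. However, these results do not determine the cost ratio of the resulting decisions, its value for small $k$, or its dependence on the prices. The work in [8] reduced scenarios so as to guarantee a cost ratio for every feasible set, but for robust optimization. Reference [9] showed that one scenario can suffice for a stochastic program if it is tailored to that program.

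We study scenarios that are prepared before the customers submit their requests. Each slot receives $k$ values with its own probabilities, and deterministic slots are kept exact. For nonnegative bidding costs, finite means and a price ratio of at most $r$, we prove that the optimal guarantee over all horizons is

$$\beta_k(r):=\frac{\cosh^2\frac{\ln r}{2k+2}}{\cos^2\frac{\pi}{2k+2}}=1+\frac{\pi^2+\ln^2 r}{4(k+1)^2}+O(k^{-4}),\tag{1}$$

where the expansion is for fixed $r$. The proof has two parts: *1)* a sharp inequality for centrally symmetric polygons, which bounds the number of steps of a greedy rule; and *2)* a worst-case distribution, together with two loads that turn any scenario error into a wrong scheduling decision. We also find the exact ratio of CEC, and show that equally weighted scenarios cannot attain the order $1/k^2$.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

In this section, we recall the model of [1] and define the cost ratio of a scenario model.

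### 2.1. Power Procurement and Load Scheduling

The horizon has $H$ hours and $T=4H$ slots, with $H=24$ in [1]. A deferrable load has a nonnegative profile $\phi(1),\dots,\phi(L)$, extended by zero, a request time $t_0$ and a maximum delay $\xi$. If launched at $t_1\in\{t_0,\dots,t_0+\xi\}$, it draws $\phi(t-t_1+1)$ in slot $t$. The relaxation solved in [1] also allows convex combinations of these launches. Let $\mathcal S\subset\mathbb R^T$ be the set of achievable total loads. All our results hold both with and without the relaxation.

Let $W_t$ be the renewable generation minus the uncontrollable demand in slot $t$. Let $a_t$ and $b_t$ be the surplus and shortage prices, which are $\tau\pi_s(t)$ and $\tau\pi_p(t)$ in [1]. With $u^\pm=\max\{\pm u,0\}$, define

$$\ell_t(u)=b_tu^++a_tu^-,\qquad F_t(z)=\mathbb E\,\ell_t(z-W_t).$$

The utility selects hourly bids $\boldsymbol p\succeq\boldsymbol 0$ and a load $\boldsymbol s\in\mathcal S$ to minimize

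$$J(\boldsymbol p,\boldsymbol s)=C_b(\boldsymbol p)+\sum_{t=1}^T F_t\big(s(t)-p(\lceil t/4\rceil)\big),\tag{2}$$

where $C_b$ is the bidding cost. We refer to $H$, $C_b$, the prices and the distributions together as the *market*. For a given $r\ge1$, we make two assumptions: (**A1**) $C_b\ge0$ and $\mathbb E|W_t|<\infty$ for all $t$; (**A2**) $a_t,b_t>0$ and $1/r\le b_t/a_t\le r$ for all $t$.

### 2.2. Scenario Models and Their Cost Ratio

A *$k$-scenario model* replaces each $W_t$ by a random variable $\hat W_t$ with at most $k$ values, where $\hat W_t=W_t$ if $W_t$ is deterministic. The model may depend on the entire market but not on the loads. Let $\hat F_t$ and $\hat J$ be the resulting costs. The *cost ratio* $R$ of the model is the smallest factor such that, for every collection of loads, every minimizer $(\hat{\boldsymbol p},\hat{\boldsymbol s})$ of $\hat J$ satisfies

$$J(\hat{\boldsymbol p},\hat{\boldsymbol s})\le R\,\inf J.$$

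Any $k$ weighted whole-day trajectories form such a model, and CEC is the case $\hat W_t=\mathbb EW_t$. Since (2) is a sum over slots, letting the probabilities vary with $t$ does not increase the size of the optimization problem.

## 3. PROPOSED SCENARIO SELECTION

In this section, we construct a model with $R\le\beta_k(r)$. Fix a slot in which $W_t$ is not deterministic, and drop the index $t$. The function $F$ is positive and convex, and its slope increases from $-a$ at $-\infty$ to $b$ at $+\infty$.

Given knots $w_1<\dots<w_m$, define the *interpolant* $\bar F$ as follows. It equals $F$ at the knots, is affine between them, and has slopes $-a$ and $b$ on the two outer half-lines. Then $\bar F$ is convex and $\bar F\ge F$. This is a bound of Edmundson–Madansky type [10]. If its slopes are $-a=g_1\le\dots\le g_{m+1}=b$, then

$$\bar F(z)=\text{const}+\sum_{i=1}^m q_i\,\ell(z-w_i),\qquad q_i=\frac{g_{i+1}-g_i}{a+b},\tag{3}$$

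because both sides have the same slopes. Up to a constant, $\bar F$ is thus the cost of the model that takes the value $w_i$ with probability $q_i$.

Suppose that $\bar F_t\le\alpha F_t$ in every random slot, where $\alpha\ge1$. Since $C_b\ge0$, we obtain

$$J\le\hat J+\text{const}\le\alpha J.\tag{4}$$

Hence every $\epsilon$-optimal solution for $\hat J$ has true cost at most $\alpha\inf J+\epsilon$, whatever the set $\mathcal S$.

We place the knots from left to right, as is common in piecewise linear approximation [4].

**Algorithm 1: Scenario selection for one slot**

Set $\beta=\beta_k(b/a)$ and $g_1=-a$. Let $z_1$ minimize $\beta F(z)+az$, and let $L_1(z)=\beta F(z_1)-a(z-z_1)$. For $i=1,2,\dots$, do

- Let $w_i>z_i$ solve $F(w_i)=L_i(w_i)$.
- Set $g_{i+1}=\min\Big\{b,\ \inf_{z>w_i}\dfrac{\beta F(z)-F(w_i)}{z-w_i}\Big\}$.
- If $g_{i+1}=b$, stop and return $w_1,\dots,w_i$ with the probabilities in (3).
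- Otherwise, let $z_{i+1}$ attain the infimum, and set $L_{i+1}(z)=F(w_i)+g_{i+1}(z-w_i)$.

**Theorem 1** *Assume (A1) and (A2), and let $k\ge1$. Algorithm 1 returns at most $k$ values in each slot. For every collection of loads, every $\epsilon$-optimal solution of the resulting scenario problem has true cost at most $\beta_k(r)\inf J+\epsilon$. In particular, $R\le\beta_k(r)$.*

### 3.1. An Inequality for Symmetric Polygons

Write $[X,Y]$ for the determinant of $X,Y\in\mathbb R^2$. The following lemma is related to the extremal property of regular polygons in [11], which concerns a different functional and has no growth factor $r$. Steps 1 and 2 of its proof are standard facts about periodic Jacobi matrices [12], which we include for completeness.

**Lemma 1** *Let $n\ge4$ be even, let $r>0$, and put $\lambda=\cosh(\frac{\ln r}{n})/\cos\frac\pi n$. Let $X_j\in\mathbb R^2$, $j\in\mathbb Z$, satisfy $X_{j+n}=-X_j$, and $[X_i,X_j]>0$ for $i<j<i+n$. Write $X_j=\mu_jX_{j+1}+\nu_jX_{j-1}$. If positive numbers $h_j$ satisfy $h_{j+n}=rh_j$ and*

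$$\mu_jh_{j+1}+\nu_jh_{j-1}\ge\lambda h_j\quad\text{for all }j,\tag{5}$$

*then equality holds in (5) for all $j$.*

*Proof. Step 1: the characteristic polynomial.* Put $A_j=[X_j,X_{j+1}]$ and $B_j=[X_{j-1},X_{j+1}]$. These numbers are positive and $n$-periodic, and $\mu_j=A_{j-1}/B_j$, $\nu_j=A_j/B_j$. Thus $\prod\mu_j=\prod\nu_j=:C>0$, with products taken over one period.

For $\zeta\ne0$, let $K_\zeta$ be the $n\times n$ matrix of the map $f\mapsto(\mu_jf_{j+1}+\nu_jf_{j-1})_{j=0}^{n-1}$ on sequences with $f_{j+n}=\zeta f_j$. The only permutations that contribute to its characteristic polynomial are products of disjoint cyclically adjacent transpositions and the two cyclic shifts. Therefore

$$\det(xI-K_\zeta)=C\,\big(2P(x)-\zeta-\zeta^{-1}\big),\tag{6}$$

where $P$ is an even real polynomial of degree $n$, independent of $\zeta$, with positive leading coefficient.

If $|\zeta|=1$, multiplying row $j$ of $K_\zeta$ by $B_j/(A_{j-1}A_j)$ gives a Hermitian matrix. So $K_\zeta$ is diagonally similar to a Hermitian matrix, and $P-y$ has only real roots for every $y\in[-1,1]$. When $y$ is not a critical value, these roots are simple and the critical points of $P$ interlace them. Letting $y\to\pm1$, we see that $P$ has $n-1$ distinct critical points. They are alternately minima with $P\le-1$ and maxima with $P\ge1$.

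*Step 2: the extreme critical points.* The two coordinates of $(X_j)$ are independent eigenvectors of $K_{-1}$ with eigenvalue 1. Delete row and column 0 of $K_{-1}$. The remaining matrix is nonnegative and irreducible, and has the positive eigenvector $([X_0,X_j])_{j=1}^{n-1}$ with eigenvalue 1. By the Perron–Frobenius theorem, 1 is its largest eigenvalue and is simple.

By Cauchy interlacing, the third largest eigenvalue of $K_{-1}$ is less than 1. Hence 1 is the largest root of $P+1$, and it is a double root. Since $P$ is even, its extreme critical points are $\pm1$, and $P(\pm1)=-1$.

*Step 3: comparison with a Chebyshev polynomial.* Let $Q(x)=T_n(x\cos\frac\pi n)$, where $T_n$ is the Chebyshev polynomial of the first kind. Then $Q(\pm1)=-1$, $Q'(\pm1)=0$, and $|Q|\le1$ on $[-1,1]$. Thus

$$P(x)-Q(x)=(x^2-1)^2V(x),\qquad\deg V\le n-4.$$

Let $c_1>\dots>c_{n-3}$ be the critical points of $P$ in $(-1,1)$. Step 1 gives $(-1)^{i-1}V(c_i)\ge0$. The $i$th Lagrange basis polynomial for these nodes has sign $(-1)^{i-1}$ to the right of $c_1$. Hence $V\ge0$ there, and $P\ge Q$ on $[1,\infty)$.

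Now suppose that one inequality in (5) is strict. Multiplying by a positive left Perron vector of $K_r$ shows that its Perron root $\varrho$ exceeds $\lambda>1$. By (6), and because $T_n$ is increasing on $[1,\infty)$,

$$\cosh(\ln r)=P(\varrho)\ge Q(\varrho)>Q(\lambda)=\cosh(\ln r),$$

a contradiction. ∎

### 3.2. Proof of Theorem 1

We first check that the algorithm is well defined. Since $\beta>1$, the function $\beta F(z)+az$ tends to $+\infty$ in both directions, so $z_1$ exists. The quotient defining $g_{i+1}$ tends to $+\infty$ as $z\downarrow w_i$ and to $\beta b>b$ as $z\to\infty$. An infimum below $b$ is therefore attained. The convex function $F-L_i$ is negative at $z_i$, because $L_i(z_i)=\beta F(z_i)$. It tends to $+\infty$ on the right, because $g_i<b$. So it has exactly one root $w_i>z_i$.

By construction, $L_1\le\beta F$ everywhere and $L_{i+1}\le\beta F$ on $[w_i,\infty)$. When the algorithm stops, the final half-line of slope $b$ also lies below $\beta F$. The returned knots thus give $\bar F\le\beta F$. Moreover, $\beta\le\beta_k(r)$ by (A2). In view of (4), it remains to bound the number of knots.

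Suppose that the algorithm has not stopped at $i=k$. The interpolant with knots $w_1,\dots,w_k$ then satisfies

$$\bar F(z_i)=\beta F(z_i)\quad(1\le i\le k),\qquad\bar F(z_{k+1})>\beta F(z_{k+1}).\tag{7}$$

Let $n=2k+2$ and $\lambda=\sqrt\beta$. List $z_1,w_1,z_2,\dots,w_k,z_{k+1}$ as $x_1<\dots<x_{n-1}$. Set $X_0=(0,-1)$ and $h_0=a$, and for $1\le j\le n-1$ set

$$X_j=(1,x_j),\qquad h_j=\begin{cases}F(x_j),&j\text{ even},\\ \lambda F(x_j),&j\text{ odd}.\end{cases}$$

Extend these sequences by $X_{j+n}=-X_j$ and $h_{j+n}=(b/a)h_j$, so that $X_n=(0,1)$ and $h_n=b$. The vectors satisfy the hypotheses of Lemma 1. We verify (5) over one period.

- For odd $j$, the left side equals $\bar F(x_j)$. This includes $j=1$, where $X_1=X_2+(x_2-x_1)X_0$, and similarly $j=n-1$. The right side is $\beta F(x_j)$. So (5) follows from (7), and it is strict for $j=n-1$.
- For even $j$ with $2\le j\le n-2$, (5) is the convexity of $F$.
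- For $j=0$, we have $\mu_0=\nu_0=1/(x_{n-1}-x_1)$, and (5) reads $F(x_1)+\frac abF(x_{n-1})\ge a(x_{n-1}-x_1)$. This holds because $F(x_1)\ge a(\mathbb EW-x_1)$ and $F(x_{n-1})\ge b(x_{n-1}-\mathbb EW)$.

The strict inequality contradicts Lemma 1, applied with $b/a$ in place of $r$. ∎

## 4. MATCHING LOWER BOUND

In this section, we show that no choice of values and probabilities improves on Theorem 1 uniformly in the horizon.

**Theorem 2** *Let $k\ge1$, $r\ge1$, $H\ge2$ and $\beta=\beta_k(r)$. There is a market with $H$ hours and $C_b=0$, satisfying (A1) and (A2), in which every $k$-scenario model has*

$$R\ge1+\frac{\beta-1}{1+\delta},\qquad\delta=\min\Big\{\sqrt\beta,\ \frac{r(k+1)}{4(H-1)}\Big\}.\tag{8}$$

*This bound is at least $\sqrt\beta$ and tends to $\beta$ as $H\to\infty$. For $k=1$, it holds with $\delta=0$.*

### 4.1. The Worst-Case Distribution

Take $(a,b)=(1,r)$, and put $n=2k+2$, $\omega=\pi/n$ and $\eta=(\ln r)/n$. Let $x_j=-\cot j\omega$ for $0<j<n$, with $x_0=-\infty$ and $x_n=+\infty$. Define $W^\star$ by

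$$\mathbb P(W^\star=x_j)=c\,e^{j\eta}\sin j\omega,\qquad j=1,3,\dots,n-1,\tag{9}$$

where $c$ is the normalizing constant. We call $(x_{j-1},x_{j+1})$ the *cell* of the atom $x_j$. There are $k+1$ disjoint cells.

**Lemma 2** *Let $F$ be the cost of $W^\star$, and let $\bar F$ be its interpolant with knots $x_2,x_4,\dots,x_{n-2}$. At every atom $x_j$, we have $\bar F(x_j)=\beta F(x_j)$ and $F(x_j)\ge1/\sqrt2$.*

*Proof.* For real $\theta$, define

$$G(\theta)=c\sum_{j\text{ odd},\ \theta\le j\omega\le\theta+\pi}e^{j\eta}\sin(j\omega-\theta).$$

For $0<\theta<\pi$, we have $G(\theta)=\sin\theta\,F(-\cot\theta)$. To see this, use

$$-\cot\theta-x_j=\frac{\sin(\theta-j\omega)}{\sin\theta\,\sin j\omega},$$

and replace $j$ by $j+n$ in the terms with $j\omega<\theta$, noting that $e^{n\eta}=r$.

By definition, $G(0)=1$ and $G(\theta+2\omega)=e^{2\eta}G(\theta)$. Hence $G(j\omega)=e^{j\eta}$ for even $j$, and $G(j\omega)=\gamma e^{j\eta}$ for odd $j$, with a constant $\gamma$. Every linear combination $f$ of $\sin\theta$ and $\cos\theta$ satisfies

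$$f(\theta-\omega)+f(\theta+\omega)=2\cos\omega\,f(\theta).\tag{10}$$

Between consecutive odd multiples of $\omega$, the function $G$ is such a combination. It follows that $\gamma=\cos\omega/\cosh\eta=\beta^{-1/2}$.

Now let $j$ be odd. Since $\bar F$ is affine on the cell of $x_j$, the function $\sin\theta\,\bar F(-\cot\theta)$ is also such a combination on $[(j-1)\omega,(j+1)\omega]$. It agrees with $G$ at both ends. This includes the ends $0$ and $\pi$, where its limits are $1$ and $r$. By (10), its value at $j\omega$ is $e^{j\eta}\cosh\eta/\cos\omega=\beta G(j\omega)$, which proves the first claim. Finally, $F(x_j)\ge G(j\omega)\ge\gamma e^\eta\ge\cos\omega\ge1/\sqrt2$. ∎

### 4.2. The Worst-Case Loads

Given an integrable $W$ and $H\ge2$, define the market $\mathcal M(W)$ as follows. The bidding cost is zero. In each hour $i<H$, the first slot has prices $(a_t,b_t)=(1,r)$ and net generation distributed as $W$. Every other slot has $W_t=0$ and prices $(r,r)$. Let $F$ be the true cost of a random slot, and let $\hat F_i$ be its modeled cost in hour $i$.

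**Lemma 3** *Fix a scenario model for $\mathcal M(W)$. For $i<H$, take any $y_i,y_i'\in\mathbb R$ and any subgradient $g_i\in\partial\hat F_i(y_i)$. Put $M=\sum_{i<H}g_i(y_i'-y_i)$. Then*

$$R\ge\frac{\sum_{i<H}F(y_i)+M^+}{\sum_{i<H}F(y_i')+M^-},\tag{11}$$

*provided the denominator is positive.*

*Proof.* Fix $\epsilon>0$, and put $y_H=M^+/r$ and $y_H'=(M^-+\epsilon)/r$. Let $\chi(t)$ be 1 if $t$ is the first slot of its hour, and 0 otherwise. For a large number $N$, set

$$c_1=-N,\qquad c_H=N-\tfrac14\sum_{i=1}^H(y_i'-y_i),\qquad c_i=0\quad(1<i<H).$$

For $t$ in hour $i$, define

$$u(t)=c_i+\chi(t)(y_i'-y_i),\qquad\phi(t)=-\sum_{t'\le t}u(t').$$

Then $\phi(0)=\phi(T)=0$ and $\phi(t-1)-\phi(t)=u(t)$. For large $N$, we also have $\phi(t)>0$ for $0<t<T$.

Two loads are requested in slot 1. The first has profile $\phi$ and maximum delay one. The second has delay zero and profile $p_0-\phi(t)+\chi(t)y_i$, for $t$ in hour $i$. Here $p_0$ is so large that this profile and all the numbers $p_0+c_i$ are positive. If a fraction $\sigma\in[0,1]$ of the first load is deferred, the total load is

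$$s(t)=p_0+\sigma c_i+\chi(t)\big(y_i+\sigma(y_i'-y_i)\big).$$

Moving the bid of hour $i$ by $x$ away from $p_0+\sigma c_i$ costs $3r|x|$ in the last three slots and saves at most $r|x|$ in the first. So $p_0+\sigma c_i$ is the unique optimal bid for the given $\sigma$. With these bids, the modeled cost is

$$\sum_{i<H}\hat F_i\big(y_i+\sigma(y_i'-y_i)\big)+(1-\sigma)M^++\sigma(M^-+\epsilon).$$

By the subgradient inequality, this exceeds its value at $\sigma=0$ by at least $\sigma\epsilon$. The scenario problem therefore has the unique solution $\sigma=0$, whose true cost is the numerator of (11). The true cost at $\sigma=1$ is the denominator plus $\epsilon$. Both schedules are integral. Let $\epsilon\to0$. ∎

Since the scenario solution is unique, the lower bounds below do not rely on unfavorable tie-breaking.

### 4.3. Proof of Theorem 2

Consider any $k$-scenario model for $\mathcal M(W^\star)$. In each hour $i<H$, one of the $k+1$ cells contains no scenario value. On that cell, $\hat F_i$ is affine with some slope $g_i\in[-1,r]$. Let $y_i'$ be the atom of the cell, and put $S=\sum_{i<H}F(y_i')$. We choose $y_i$ to be a finite endpoint of the cell, so that $g_i\in\partial\hat F_i(y_i)$. Write $m_i=g_i(y_i'-y_i)$.

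If the cell is unbounded, there is only one choice. The slope $g_i$ is $-1$ on the leftmost cell and $r$ on the rightmost cell. Thus $m_i>0$, and Lemma 2 gives $F(y_i)+m_i=\bar F(y_i')=\beta F(y_i')$.

If the cell is bounded, choose its endpoint at random so that $\mathbb Ey_i=y_i'$. Then $\mathbb Em_i=0$ and $\mathbb EF(y_i)=\bar F(y_i')=\beta F(y_i')$.

For any joint distribution of these choices, we therefore have $\mathbb EM\ge0$ and $\mathbb E[\sum_iF(y_i)+M]=\beta S$. Put $D=\mathbb EM^-$. Multiply (11) by its denominator, use $M^+=M+M^-$, and take expectations. This gives

$$R\ge\frac{\beta S+D}{S+D}=1+\frac{\beta-1}{1+D/S}.\tag{12}$$

For $k=1$, both cells are unbounded, so $D=0$ and $R\ge\beta$.

If $D\le\sqrt\beta\,S$, then (12) gives $R\ge\sqrt\beta$. Otherwise, since $\mathbb EM^+\ge D$, some outcome has $M>\sqrt\beta\,S$, and (11) again gives $R\ge\sqrt\beta$. This is (8) with $\sqrt\beta$ in place of $\delta$.

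To obtain the other term in $\delta$, we correlate the choices. The probabilities of the right endpoints form a point of a unit cube, and $\mathbb EM$ is an affine function of this point. The level set of this function through the point is a polytope, each of whose vertices has at most one fractional coordinate. Write the point as a convex combination of these vertices, draw a vertex accordingly, and round its fractional coordinate without bias. This preserves all the required probabilities.

Given the vertex, $M$ has mean $\mathbb EM\ge0$ and takes at most two values. They differ by at most $r\Delta$, where $\Delta$ is the largest length of a bounded cell. Hence $D\le r\Delta/4$. We have $\Delta\le2\cot2\omega\le2(k+1)/\pi$, and Lemma 2 gives $S\ge(H-1)/\sqrt2$. Consequently,

$$\frac DS\le\frac{\sqrt2\,r(k+1)}{2\pi(H-1)}\le\frac{r(k+1)}{4(H-1)},$$

and (12) completes the proof. ∎

### 4.4. Mean Forecasts and Equally Weighted Scenarios

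The same tools apply to the two most common scenario models.

**Proposition 1** *Fix $H\ge2$, and consider markets that satisfy (A1) and (A2).*

*(a) The supremum of the cost ratio of CEC is $2+r$.*

*(b) If $k\ge r/2$, there is a market in which every model whose probabilities are multiples of $1/k$ has $R\ge1+(1+r)/(4k)$.*

*Proof.* (a) CEC corresponds to the single knot $w=\mathbb EW$. For $z\le w$,

$$\bar F(z)=(a+b)\,\mathbb E(W-w)^++a(w-z)\le(2a+b)\,\mathbb E(W-z)^+\le(2+b/a)F(z).$$

The case $z\ge w$ is symmetric, so (4) gives $R\le2+r$. For the converse, let $W$ be 1 with probability $\epsilon$ and 0 otherwise. Lemma 3 with $y_i=\epsilon$, $y_i'=0$ and $g_i=-1$ gives $R\ge1+(1+r)(1-\epsilon)$.

(b) Let $W$ be 0 with probability $1/(2k)$ and 1 otherwise. On $[0,1]$, the function $F$ is at most 1 and has slope $f=-1+(1+r)/(2k)$. Take $y_i=1/2$, and let $g_i$ be the right derivative of $\hat F_i$ there. Since $g_i+1$ is a multiple of $(1+r)/k$, we can choose $y_i'\in\{0,1\}$ with

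$$(g_i-f)(y_i'-y_i)\ge\frac{1+r}{4k}.$$

The numerator of (11) exceeds the denominator by the sum of these $H-1$ terms. The denominator is at most $\max\{\sum_iF(y_i'),\sum_iF(y_i)\}\le H-1$, and the claim follows. ∎

## 5. NUMERICAL EXAMPLES AND DISCUSSIONS

Table 1 evaluates the optimal ratio (1) and the ratio of CEC. Moving a single forecast away from the mean already reduces the dependence on the price ratio from order $r$ to order $\sqrt r$.

**Table 1.** Worst-case cost ratios over all distributions and horizons

| $r$ | CEC | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ | $k=20$ |
|---|---|---|---|---|---|---|---|
| 1 | 3 | 2 | 1.333 | 1.172 | 1.072 | 1.021 | 1.006 |
| 4 | 6 | 2.25 | 1.406 | 1.207 | 1.086 | 1.025 | 1.007 |
| 100 | 102 | 6.05 | 2.286 | 1.605 | 1.238 | 1.066 | 1.018 |

For $r=4$, a guarantee of 1% over all horizons requires exactly 17 values per slot. By Proposition 1(b), at least 125 equally weighted scenarios are needed for the same guarantee, however they are chosen. For the 24-hour horizon of [1], with $r=4$ and $k=5$, Theorems 1 and 2 place the optimal ratio between 1.068 and 1.087.

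Algorithm 1 needs the marginal distributions, for example those of the fitted model that generates the samples in [1]. It does not remove the statistical error of estimating them from data. If the marginals differ only in location and scale, and the ratio $b_t/a_t$ is constant, then the algorithm returns the same probabilities in every random slot. Its output is then a set of at most $k$ whole-day trajectories.

In summary, under (A1) and (A2), the best guarantee over all horizons from $k$ load-independent scenarios per slot is $\beta_k(r)$. It is attained by Algorithm 1, and the distribution (9) shows that it cannot be improved. Two questions remain open: the exact ratio at a fixed horizon when $k\ge2$, and the exact ratio when arbitrary marginals must share one probability vector.
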